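# On the Role of the Smallest Eigenvalue in Double Descent: An Exact Worst Case for Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuzborskij et al. (2021) bounded the excess risk of gradient descent on least squares through the smallest non-zero eigenvalue of the sample covariance. We find the sharp form of such a bound, assuming only that the inputs lie in the unit ball. If $\mu$ is the smallest non-zero population eigenvalue, the sample eigenvalue should be replaced by a binomial proportion $\mathrm{Bin}(n,\mu)/n$. The result is exactly the worst-case noiseless parameter error, for every covariance matrix, sample size and number of steps. From it we obtain the worst-case excess risk, with label noise and random initialization, up to universal constants. For isotropic inputs the noiseless worst case is exact and has no peak at the interpolation threshold. With noise there is a peak, and the training time determines both its position and its height.

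## 1 Introduction

The test error of a model can rise as the number of parameters $d$ approaches the number of examples $n$, and then fall again (Belkin et al., 2019). Kuzborskij et al. (2021) asked how much of this *double descent* is due to optimization. For $T$ steps of gradient descent (GD) from the origin, with step size $\alpha$ and noise variance $\sigma^2$, they bound the expected excess risk by

$$
\mathbb E\big[(1-\alpha\hat\lambda^+_{\min})^{2T}\big]\|w^\star\|^2+\frac{4\sigma^2}{n}\mathbb E\big[(\hat\lambda^+_{\min})^{-2}\big]+\frac12\mathbb E\|w^\star\|^2_{I-\hat\Pi}. \tag{1}
$$

Here $\hat\lambda^+_{\min}$ is the smallest non-zero eigenvalue of the sample covariance and $\hat\Pi$ projects onto the span of the inputs. To evaluate (1) they use a concentration inequality for sub-Gaussian inputs, which gives nothing when $d$ is comparable to $n$.

We show that no concentration is needed. The quantity that governs GD is

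$$
b(\mu)=\mathbb E\Big(1-\frac{\alpha N}{n}\Big)^{2T},\qquad N\sim\mathrm{Bin}(n,\mu).
$$

It accounts for both the first and the last term of (1), and it does not involve the dimension.

**Our contributions:** Section 3 proves that $b(\mu)$ is the exact worst-case contraction of the squared parameter error. Sections 3.1 and 3.2 derive excess risk bounds without and with noise, and Section 3.3 shows that every term in them is necessary. Section 4 gives the worst-case double descent curve for isotropic inputs. Proofs are in the appendices.

**Notation:** The inputs $X_i\in\mathbb R^d$ are i.i.d. with $\|X_i\|\le1$. The labels are $Y_i=X_i^\top w^\star+\varepsilon_i$, with independent centered noise of variance $\sigma^2$. Let $\Sigma=\mathbb E XX^\top\ne0$ and $\hat\Sigma=\frac1n\sum_iX_iX_i^\top$. We take $w^\star$ in the range of $\Sigma$, and $\mu$ is any number in $(0,\lambda^+_{\min}(\Sigma)]$. We write $\|x\|_A^2=x^\top Ax$. The symbols $\lesssim$ and $\asymp$ hide universal constants. Throughout, $0<\alpha\le1$, $T\ge1$, and

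$$
\tau=\alpha T,\qquad \bar\tau=\min\{\tau,n\},\qquad n_T=n(1-e^{-2\tau/n})\asymp\bar\tau .
$$

## 2 Related Work

Sharp finite-sample results for GD are available under strong conditions on the inputs. Kim et al. (2026), improving on Wu et al. (2025), give matching bounds when the whitened inputs have independent sub-Gaussian coordinates and the number of learned directions is a small fraction of $n$. Cheng (2026) gives deterministic equivalents under independence or convex concentration. These results describe individual distributions more finely than ours, but they do not cover general bounded inputs.

For bounded inputs, noiseless labels and $\|w^\star\|\le1$, stability gives risk $O(1/\tau+\tau/n^2)$ (Nikolakakis et al., 2022). Uniform convergence gives $O(1/\tau+\log^3n/n)$ (Srebro et al., 2010; Zhang et al., 2023). Neither improves with $\mu$. Mourtada and Rosasco (2022) analyze ridge regression in the same setting, and we use one of their lemmas.

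The closest bound that does use $\mu$ follows from the matrix Chernoff method (Tropp, 2012). It bounds the squared parameter error by $d\,e^{-\mu n_T}\|w^\star\|^2$, which for isotropic inputs is informative only when $n>d\log d$. Since $b(\mu)\le e^{-\mu n_T}$, our result removes the factor $d$. A dimension-free rate is classical for methods that draw a fresh example at each step (Strohmer and Vershynin, 2009), whereas GD reuses every example.

Two ideas are adapted from elsewhere. Comparing products of random matrices with scalar products, one term at a time, follows Buchholz (2001). Deleting a whole block of examples, in Appendix C, is inspired by the hybrid argument of Bennett et al. (1997).

## 3 Excess Risk of Gradient Descent

We run GD on $\frac1{2n}\sum_i(X_i^\top w-Y_i)^2$ from an independent $w_0\sim\mathcal N(0,\nu^2I)$. The excess risk is $\mathcal E=\frac12\|w_T-w^\star\|_\Sigma^2$. Let $R=I-\alpha\hat\Sigma$. Solving the recursion and averaging over $w_0$ and the noise gives

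$$
2\,\mathbb E\mathcal E=\mathbb E\|R^Tw^\star\|_\Sigma^2+\nu^2\,\mathbb E\operatorname{tr}(\Sigma R^{2T})+\frac{\sigma^2}{n}V,\qquad V=\mathbb E\operatorname{tr}\big(\Sigma\,\psi(\hat\Sigma)\big), \tag{2}
$$

where $\psi(s)=(1-(1-\alpha s)^T)^2/s\asymp\min\{\tau^2s,1/s\}$ and $\psi(0)=0$.

The *coordinate design* for $\Sigma$ is the law under which $X$ equals the $j$-th unit eigenvector of $\Sigma$ with probability $\lambda_j(\Sigma)$, and is zero otherwise. It has covariance $\Sigma$. Our first result says that it is the worst such law. The result also covers varying step sizes, any fixed sequence of mini-batches, and Hessians of any rank.

**Theorem 1 (Binomial comparison).** *Let $H_1,\dots,H_n$ be independent random symmetric matrices with $0\preceq H_i\preceq I$ and $\mathbb EH_i\succeq\mu I$. Let $\xi_1,\dots,\xi_n$ be i.i.d. Bernoulli$(\mu)$. Fix $u_0$ and weights $a_{ti}\ge0$ with $\sum_ia_{ti}\le1$, and put $u_t=(I-\sum_ia_{ti}H_i)u_{t-1}$. For every integer $p\ge1$,*

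$$
\mathbb E\|u_T\|^{2p}\le\|u_0\|^{2p}\;\mathbb E\prod_{t=1}^T\Big(1-\sum_ia_{ti}\xi_i\Big)^{2p}.
$$

*In particular, GD with $\sigma=\nu=0$ satisfies*

$$
\mathbb E\|w_T-w^\star\|^2\le b(\mu)\|w^\star\|^2 .
$$

*For every $\Sigma$, the coordinate design gives equality for all $p$ when $\mu=\lambda^+_{\min}(\Sigma)$ and $w^\star$ is along the corresponding eigenvector.*

The proof, in Appendix A, expands the error into products of the matrices $I-H_i$. Each distinct example in a product contributes a factor $1-\mu$, however its occurrences are interleaved with the others.

### 3.1 Random Design without Label Noise

Passing from parameter error to risk by smoothness costs a factor $\lambda_{\max}(\Sigma)$. The next theorem replaces it by essentially $\mu$, whatever the condition number. Let

$$
\ell=\log\big(e+\min\{\tau/n,\,d,\,n\}\big).
$$

**Theorem 2.** *Let $\sigma=0$. If $\nu=0$, then*

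$$
\mathbb E\mathcal E\le\frac12\|w^\star\|^2\,b(\mu)\min\Big\{\lambda_{\max}(\Sigma),\ \frac{\log(ed/b(\mu))}{n_T}\Big\}. \tag{3}
$$

*For any $\nu$,*

$$
\mathbb E\mathcal E\lesssim b(\mu)\Big[\|w^\star\|^2\Big(\mu+\frac1\tau+\frac\ell n\Big)+\nu^2\min\Big\{1,\,d\Big(\mu+\frac1{\bar\tau}\Big)\Big\}\Big]. \tag{4}
$$

With $\mu=\lambda^+_{\min}(\Sigma)$, the coordinate design attains $\frac12\|w^\star\|^2\mu\, b(\mu)$. By (7) below, the ratio of (3) to this value is at most

$$
\frac{n}{(n-1)(1-\mu)}+\frac{\log(ed)}{\mu n_T}.
$$

So (3) has the exact leading constant, for each covariance, when $\mu\to0$ and $\mu n_T/\log(ed)\to\infty$. Bound (4) gives the right order in the remaining regimes as well.

The proof of (3) remains valid with $b(\mu)$ replaced by $\rho=\mathbb E\|R^Tw^\star\|^2/\|w^\star\|^2$. Since $\frac12\rho\|w^\star\|^2$ is at most (1), this version is never weaker than (1) on any noiseless problem.

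The term in $\nu^2$ cannot vanish as $T\to\infty$, because GD leaves $(I-\hat\Pi)w_0$ unchanged. The version of (1) stated for random initialization omits this component.

### 3.2 Random Design with Label Noise

By (2), noise adds exactly $\sigma^2V/(2n)$ to the expected risk.

**Theorem 3.** *For every input distribution,*

$$
\frac{\sigma^2}{n}V\lesssim\frac{\sigma^2}{n}\Big[\min\{d,\bar\tau\}+(\tau-n)_+(1-\mu)^n\min\Big\{1,\,d\Big(\mu+\frac1n\Big)\Big\}\Big]. \tag{5}
$$

The first term is the usual variance. The second measures the effect of small sample eigenvalues. It is absent until $\tau>n$, and it is damped by $(1-\mu)^n=\mathbb P(N=0)$.

### 3.3 Optimality of the Bounds

**Theorem 4.** *Let $\tau\ge1$ and $0<\mu\le1/(2d)$. Consider all laws on the unit ball of $\mathbb R^d$ with $\lambda^+_{\min}(\Sigma)\ge\mu$, and all $\|w^\star\|\le B$. The supremum of $\mathbb E\mathcal E$ is within universal constant factors of the sum of the right-hand sides of (4) and (5), with $B$ in place of $\|w^\star\|$.*

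The restriction on $\mu$ is mild, since the rank of $\Sigma$ is always at most $1/\mu$.

## 4 The Worst Case as a Function of Over-parameterization

We now vary $d$ for isotropic inputs on the unit sphere, so that $\Sigma=I/d$.

**Theorem 5.** *Let $n\ge2$. Over all such laws and all $\|w^\star\|\le B$, the largest noiseless expected risk is exactly*

$$
\frac12\Big(\frac{B^2}{d}+\nu^2\Big)\,b(1/d).
$$

*The supremum of the noise contribution is of order*

$$
\frac{\sigma^2}{n}\Big[\min\Big\{d,\frac{\bar\tau^2}{d}\Big\}+(\tau-n)_+\Big(1-\frac1d\Big)^n\min\Big\{1,\frac{n^2}{d^2}\Big\}\Big].
$$

Fix $\alpha$, $T$, $n$, $\nu$ and the signal variance $B^2/d$. The noiseless curve is then nondecreasing in $d$, by (7). Thus the dip of $\hat\lambda^+_{\min}$ at $d=n$ produces no peak in the noiseless worst case.

The noise curve does peak, at $d\asymp\min\{\tau,n\}$, with height of order $\sigma^2\tau/n$ for $\tau\ge1$. As training proceeds the peak moves to the right until it reaches the interpolation threshold, where it stays and continues to grow.

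## 5 Conclusion and Future Work

For bounded inputs, the worst-case effect of the smallest eigenvalue on GD is described by a single binomial variable. Individual distributions can lie well below our curves and need not share their shape. The exact constant in the noise term remains open. So does an exact comparison for momentum methods, whose expansions have coefficients of both signs.

## A The Binomial Comparison

The inputs lie almost surely in the range of $\Sigma$, and the risk ignores its complement. In all upper bounds we therefore restrict to this range and assume $\Sigma\succeq\mu I$.

**Lemma 1.** *Let $G_1,\dots,G_q$ be random symmetric matrices, where $G_s$ is a function of $H_{i_s}$ alone, $0\preceq G_s\preceq I$, and $\mathbb EG_s\preceq(1-\mu)I$. If $i_1,\dots,i_q$ take $m$ distinct values, then $\|\mathbb E\,G_1\cdots G_q\|\le(1-\mu)^m$.*

*Proof.* Work in the Hilbert space of square-integrable random vectors, on which $G_s$ acts by multiplication. Let $E_i$ integrate out $H_i$. The $E_i$ are commuting orthogonal projections that fix constant vectors, and $E_i$ commutes with $G_s$ whenever $i_s\ne i$.

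For constant $x,y$, consider $\langle x,G_1\cdots G_qy\rangle$. For each index $i$ that occurs, insert $E_i$ just left of its first occurrence and just right of its last. This does not change the value, since the projections can be commuted out to $x$ and $y$.

If $f$ does not depend on $H_{i_s}$, then $\mathbb Ef^\top G_sf\le(1-\mu)\mathbb E\|f\|^2$. So $G_s^{1/2}E_{i_s}$ and its adjoint have norm at most $\sqrt{1-\mu}$. Split each $G_s$ into two square roots. The product then has $2m$ such factors, and all its other factors are contractions. ∎

*Proof of Theorem 1.* The matrix $I-\sum_ia_{ti}H_i$ is a convex combination of $I$ and the matrices $I-H_i$. Hence $\|u_T\|^{2p}=\|u_T^{\otimes p}\|^2$ is a convex combination of terms $\langle u_0^{\otimes p},G_1\cdots G_q\,u_0^{\otimes p}\rangle$, where each $G_s$ is some $I-H_{i_s}$ acting on one tensor factor. By Lemma 1 such a term has expectation at most $\|u_0\|^{2p}\,\mathbb E\prod_s(1-\xi_{i_s})$. Summing the expansion proves the inequality.

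For GD take $H_i=X_iX_i^\top$ and $a_{ti}=\alpha/n$. Under the coordinate design $H_iw^\star=\xi_iw^\star$, which gives equality. ∎

The same expansion shows that if $f(s)$ is a power series in $1-s$ with nonnegative summable coefficients, then

$$
\mathbb Ef(\hat\Sigma)\preceq\mathbb Ef(N/n)\,I. \tag{6}
$$

It also gives a second formula for $b$. Draw $2T$ independent letters, each blank with probability $1-\alpha$ and otherwise uniform on $[n]$. Let $J$ count the distinct non-blank letters. Then

$$
b(\mu)=\mathbb E(1-\mu)^J,\qquad \log\frac1{b(\mu)}\le\frac{\mu\,\mathbb EJ}{1-\mu},\qquad \mathbb EJ\le\min\Big\{2\bar\tau,\frac{n\,n_T}{n-1}\Big\}. \tag{7}
$$

The second statement is Jensen's inequality. The third follows from $\mathbb EJ=n(1-(1-\alpha/n)^{2T})$, the bound $-\log(1-\alpha/n)\le\alpha/(n-1)$, and concavity of $1-e^{-x}$.

## B From Parameter Error to Risk

Let $\|v\|=1$, $u=R^Tv$ and $\rho=\mathbb E\|u\|^2$. We may assume $\rho>0$. The function $r(s)=(1-\alpha s)^{2T}$ satisfies $2\tau s\,r\le-r\log r$. Integrating against the spectral measure of $\hat\Sigma$ at $v$ and using concavity gives

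$$
2\tau\|u\|^2_{\hat\Sigma}\le-\|u\|^2\log\|u\|^2. \tag{8}
$$

**Lemma 2.** *(a) For $0<\theta\le2\tau/n$ and $D=\min\{d,2+2\theta n\}$,*

$$
n(1-e^{-\theta})\,\mathbb E\|u\|_\Sigma^2\le\rho\log(D/\rho).
$$

*(b) Let $f$ be as in (6), with $f(s)\le e^{-xs}$ on $[0,1]$ for some $x>0$, and put $b_f=\mathbb Ef(N/n)$. Then*

$$
\mathbb E\operatorname{tr}\big(\Sigma f(\hat\Sigma)\big)\le b_f\min\Big\{1,\frac{d\log(e/b_f)}{n(1-e^{-x/n})}\Big\}.
$$

*Proof.* For independent symmetric $A_i$, Tropp (2012, Lemma 3.4) shows that $\mathbb E\operatorname{tr}e^{\sum A_i}\le\operatorname{tr}e^{\sum\log\mathbb Ee^{A_i}}$. Put $\Xi=n(1-e^{-\theta})\Sigma-\theta n\hat\Sigma$. Since $e^{-\theta XX^\top}\preceq I-(1-e^{-\theta})XX^\top$, we get $\mathbb E\operatorname{tr}e^\Xi\le d$.

It follows that $\mathbb E\operatorname{tr}(e^\Xi-I-\Xi)\le\theta n$. As $e^a\le2+2(e^a-1-a)$, we conclude that $\mathbb Ee^{\lambda_{\max}(\Xi)}\le D$.

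For (a), apply $yz\le y\log y-y+e^z$ with $y=\|u\|^2$ and $z=\lambda_{\max}(\Xi)+\log(\rho/D)$. This gives

$$
\mathbb Eu^\top\Xi u\le\mathbb E\|u\|^2\log\|u\|^2+\rho\log(D/\rho).
$$

Add $\theta n\,\mathbb E\|u\|_{\hat\Sigma}^2$ to both sides and use (8).

For (b), the first bound follows from (6) and $\operatorname{tr}\Sigma\le1$. For the second, let $\theta=x/n$, $Q=f(\hat\Sigma)$ and $q=\mathbb E\operatorname{tr}Q\le db_f$. Klein's inequality states that $\operatorname{tr}QA\le\operatorname{tr}(Q\log Q-Q+e^A)$. Taking $A=\Xi+\log(q/d)I$ gives

$$
\mathbb E\operatorname{tr}Q\Xi\le\mathbb E\operatorname{tr}Q\log Q+q\log(d/q).
$$

Finally, $\operatorname{tr}Q\log Q+x\operatorname{tr}Q\hat\Sigma\le0$ and $q\log(d/q)\le db_f\log(e/b_f)$. ∎

## C Replacing the Dimension by Stability

For short runs the factor $\log D$ in Lemma 2(a) is too large. This appendix, which is needed only for the first term of (4), replaces it by $\log(e+\tau/n)$.

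Let $u(A)$ be a bounded symmetric function of the i.i.d. inputs with indices in $A$, for $|A|\le2n$. Write $\mathbb E_P$ for integration over the inputs indexed by $P$.

**Definition 1.** The map $u$ is *$\kappa$-block stable* if the following holds whenever $P\subset A$, $n<|A|\le9n/8$ and $|P|\ge n/2$. There are functions $Q_j\ge0$ of the inputs in $A\setminus P$, with $\mathbb EQ_j\le\kappa/n$, such that

$$
\mathbb E_P\|u(A\setminus D)-u(A)\|^2_{I+n\Sigma}\le2^{|D|}\sum_{j\in D}Q_j\qquad\text{for all }D\subset A\setminus P.
$$

**Lemma 3.** *Let $\beta=\alpha/n$, $K=\tau/n$ and $R_A=I-\beta\sum_{i\in A}X_iX_i^\top$. For $\|v\|=1$, the map $u(A)=R_A^Tv$ is $\kappa$-block stable with $\kappa\lesssim(1+K)^6$.*

*Proof.* Put $q_j(y;A)=\beta\sum_{t<T}(X_j^\top R_A^ty)^2$ and $q_D=\sum_{j\in D}q_j$. If $|A|\le3n/2$, then $\|R_A\|\le1$, and summing a geometric series gives $q_A(y;A)\le2\|y\|^2$. For $t\le T$,

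$$
R^t_{A\setminus D}y-R_A^ty=\beta\sum_{s<t}\sum_{j\in D}R_{A\setminus D}^{t-1-s}X_jX_j^\top R_A^sy. \tag{9}
$$

By Cauchy–Schwarz this vector has squared norm at most $K|D|\,q_D(y;A)$. Therefore

$$
q_j(y;A\setminus D)\le2q_j(y;A)+2K^2|D|\,q_D(y;A). \tag{10}
$$

To treat the $\Sigma$-norm, add a fresh index $*$ to $A$ and to $P$, obtaining $A'$ and $P'$. Definition 1 is vacuous for $n<8$, so $|A'|\le3n/2$. By exchangeability,

$$
n\,\mathbb E_P\|u(A\setminus D)-u(A)\|_\Sigma^2\le2\,\mathbb E_{P'}\sum_{l\in P'}g_l^2,\qquad g_l=X_l^\top\big[u(A'\setminus l\setminus D)-u(A'\setminus l)\big].
$$

By (9), $g_l^2\le q_D(X_l;A'\setminus l\setminus D)\;q_D(v;A'\setminus l)$.

Write $k_1=2+2K^2$, $q_j=q_j(v;A')$ and $a_{jl}=q_l(X_j;A')=a_{lj}$, so that $\sum_la_{jl}\le2$. Applying (10) twice, with the symmetry $q_j(X_l;\cdot)=q_l(X_j;\cdot)$ in between, bounds the first factor by $k_1^2|D|^2\sum_{j\in D}a_{jl}$. One application bounds the second by $k_1|D|(q_D+q_l)$. Hence

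$$
\sum_lg_l^2\le2k_1^3|D|^4\sum_{j\in D}q_j',\qquad q_j'=q_j+\sum_{l\in A'}a_{jl}q_l .
$$

We have $\sum_{j\in A'}q_j'\le6$, so $\mathbb Eq_j'\le6/n$ by exchangeability. Likewise $\mathbb Eq_j(v;A)\le2/n$. Since $|D|^4\le21\cdot2^{|D|}$, we can take $Q_j=C(1+K)^6\,\mathbb E_{P'}[q_j'+q_j(v;A)]$ with $C$ universal. ∎

**Proposition 1.** *Let $u$ be $\kappa$-block stable. Write $u=u([n])$ and $\rho=\mathbb E\|u\|^2>0$. Then*

$$
\mathbb E\|u\|_\Sigma^2\lesssim\mathbb E\|u\|^2_{\hat\Sigma}+\frac\rho n\log\Big(e+\frac\kappa\rho\Big).
$$

*Proof.* Let $\lambda=2^{14}\log(e+\kappa/\rho)/n$. If $\lambda>1$, the claim follows from $\Sigma\preceq I$. Otherwise let $k=\lfloor n/8\rfloor\ge n/16$, $\Gamma=\Sigma+\lambda I$, and

$$
Z_i=\sqrt\lambda\,\Gamma^{-1/2}X_i,\qquad \Lambda=\lambda^2\Gamma^{-1},\qquad \tilde u=\Gamma^{1/2}u/\sqrt\lambda .
$$

Then $\|Z_i\|\le1$ and $\mathbb EZ_iZ_i^\top=\lambda I-\Lambda$. Also $\Gamma/\lambda\preceq I+n\Sigma$, so Definition 1 controls Euclidean differences of $\tilde u$. With $\Phi_0=\mathbb E\|\tilde u\|^2$, we have $\mathbb E\|u\|^2_\Sigma\le\lambda\Phi_0$.

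Draw independent uniform indices $i_1,\dots,i_k\in[n]$ and fair coins $c_1,\dots,c_k\in\{0,1\}$. Define

$$
M_s=I-\tfrac12\big(c_sZ_{i_s}Z_{i_s}^\top+\Lambda\big),\qquad U_t=M_t\cdots M_1,
$$

so that $0\preceq M_s\preceq I$. We will show

$$
\mathbb E\|U_k\tilde u\|^2\le2e^{-\lambda k/256}(\Phi_0+5\kappa). \tag{11}
$$

*Step 1: (11) implies the claim.* Given the inputs, $U_k$ has mean $(I-\Omega)^k$, where $\Omega=\frac1{4n}\sum_iZ_iZ_i^\top+\frac12\Lambda$. Define $h$ by

$$
h\Phi_0=\mathbb E\tilde u^\top\Omega\tilde u=\tfrac14\mathbb E\|u\|_{\hat\Sigma}^2+\tfrac12\lambda\rho .
$$

If $h\ge\lambda/2048$, this bounds $\lambda\Phi_0$ as required. Otherwise, two uses of Jensen's inequality give

$$
\mathbb E\|U_k\tilde u\|^2\ge(1-h)^{2k}\Phi_0\ge e^{-\lambda k/512}\Phi_0 .
$$

Since $\lambda k/512\ge2\log(e+\kappa/\rho)$, (11) then yields $\Phi_0\le20\rho$, which also suffices.

*Step 2: a recursion.* Condition on the indices. Let $\mathcal S$ be the set of times whose index occurs exactly once. Relabel the inputs so that all indices lie in $[k]$ and $i_t=t$ for $t\in\mathcal S$. Put $\Phi_t=\mathbb E\|U_t\tilde u\|^2$, which is nonincreasing in $t$. For $t\in\mathcal S$ and a fresh input $X_0$, let

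$$
\delta_t=\tilde u([n])-\tilde u\big(([n]\setminus t)\cup\{0\}\big),\qquad\omega_t=\|U_{t-1}^\top Z_t\|^2,\qquad\chi_t=\mathbb E\,\omega_t\|\delta_t\|^2 .
$$

The vector $U_{t-1}(\tilde u-\delta_t)$ is independent of $Z_t$ and has the law of $U_{t-1}\tilde u$. Hence

$$
\mathbb E(Z_t^\top U_{t-1}\tilde u)^2\ge\tfrac12\mathbb E\|U_{t-1}\tilde u\|^2_{\lambda I-\Lambda}-\chi_t .
$$

Using $M_t^2\preceq M_t$ and averaging over $c_t$, we obtain

$$
\Phi_t\le(1-\lambda/8)\Phi_{t-1}+\chi_t\qquad(t\in\mathcal S). \tag{12}
$$

Let $\mathcal S_t=\mathcal S\cap[t-1]$, let $z_t$ count the $s\in\mathcal S_t$ with $c_s=0$, and let $\gamma=1/16$. Steps 3 and 4 prove

$$
\sum_{t\in\mathcal S}\mathbb E\big[\omega_t^2(1+\gamma\lambda)^{z_t}\|\delta_t\|^2\big]\le20\kappa. \tag{13}
$$

*Step 3: inserting examples.* Fix $t$. Set $y_t=Z_t$ and $y_s=M_sy_{s+1}$ for $s<t$, so that $\omega_t=\|y_1\|^2$. Let $\hat y$ denote $y/\|y\|$, with $\hat0=0$. For $s\in\mathcal S_t$ put

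$$
p_s=(Z_s^\top\hat y_{s+1})^2,\qquad \bar p_s=\|\hat y_{s+1}\|^2_{\lambda I-\Lambda}.
$$

When $y_{s+1}\ne0$, the ratio $\|y_s\|^2/\|y_{s+1}\|^2$ is at most $1-p_s/2$ if $c_s=1$. If $c_s=0$, it is at most $1-(\lambda-\bar p_s)/2\le(1+\gamma\bar p_s)/(1+\gamma\lambda)$. Thus, with products over $\mathcal S_t$,

$$
\omega_t(1+\gamma\lambda)^{z_t}\le\prod_{c_s=1}(1-p_s/2)\prod_{c_s=0}(1+\gamma\bar p_s).
$$

Multiply by $\omega_t\|\delta_t\|^2$ and expand the last product over subsets $D\subset\mathcal S_t$. A superscript $D$ will mean that the vectors $y$ are computed with the coins in $D$ set to zero. These vectors do not involve the inputs or coins in $D$.

In the term indexed by $D$, with $|D|=m$, exchange the inputs in $D$ with fresh inputs $X_{n+1},\dots,X_{n+m}$. Then $\delta_t$ becomes

$$
\delta_t^D=\tilde u(A_m\setminus D\setminus0)-\tilde u(A_m\setminus D\setminus t),\qquad A_m=\{0,\dots,n+m\}.
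$$

The term no longer involves the inputs in $D$. So its expectation is unchanged if, for $s\in D$, we replace $\bar p_s^D$ by $p_s^D$ and the indicator $1-c_s$ by $c_s$. It therefore equals $(2\gamma)^m\,\mathbb E[\omega_t^D\pi_t(D)\|\delta_t^D\|^2]$, where

$$
\pi_t(D)=\prod_{s\in D}\frac{c_sp_s^D}2\prod_{s\in\mathcal S_t\setminus D}\Big(1-\frac{c_sp_s^D}2\Big).
$$

Since $p_s^D$ depends on $D$ only through its elements above $s$, $\pi_t$ is a probability distribution. It selects times one at a time, in decreasing order.

Apply Definition 1 to $A_m$ and $P=\{k+1,\dots,n\}$, obtaining weights $Q_j^m$. Put $Q_j^*=\sum_{m<k}2^{-m}Q_j^m$, so that $\mathbb EQ_j^*\le2\kappa/n$. Then

$$
\mathbb E_P\|\delta_t^D\|^2\le8\cdot4^m\Big(Q_0^*+Q_t^*+\sum_{j\in D}Q_j^*\Big).
$$

Neither $\omega_t^D$ nor $\pi_t$ involves the inputs in $P$. So the left side of (13) is at most

$$
8\sum_{t\in\mathcal S}\mathbb E\sum_D2^{-|D|}\omega_t^D\pi_t(D)\Big(Q_0^*+Q_t^*+\sum_{j\in D}Q_j^*\Big). \tag{14}
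$$

The terms $Q_0^*$ and $Q_t^*$ contribute at most $32k\kappa/n$.

*Step 4: each example is charged a bounded amount.* For $j\in D$ we have $\omega_t^Dp_j^D\le(Z_j^\top y_{j+1}^D)^2$. The other factors of $\pi_t(D)$ sum to at most one over $D\ni j$, because they describe the selection process forced to choose $j$. Hence

$$
\sum_{D\ni j}2^{-|D|}\omega_t^D\pi_t(D)\le g_{jt}:=\max_{D\subset\mathcal S\cap(j,t)}2^{-|D|}\big(Z_j^\top M^D_{j+1}\cdots M^D_{t-1}Z_t\big)^2 .
$$

Let $F_s=\frac12c_sZ_sZ_s^\top$ for $s\in\mathcal S$, and $F_s=0$ otherwise. Then $M_s^D=M_s+\mathbf 1\{s\in D\}F_s$. Expand the product into its $2^{|D|}$ terms, apply Cauchy–Schwarz, and enlarge the sum of squares to all subsets of $\mathcal S\cap(j,t)$. This gives $g_{jt}\le Z_t^\top\Theta_{t-1}Z_t$, where

$$
\Theta_j=Z_jZ_j^\top,\qquad\Theta_s=M_s\Theta_{s-1}M_s+F_s\Theta_{s-1}F_s .
$$

Since $M_s^2+F_s^2\preceq I-F_s/2$, the trace of $\Theta$ never increases, and it drops by at least $c_tg_{jt}/4$ at each $t\in\mathcal S$ above $j$. Therefore $\sum_tc_tg_{jt}\le4$.

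The coin $c_t$ is independent of $g_{jt}Q_j^*$, so $\sum_t\mathbb Eg_{jt}Q_j^*\le16\kappa/n$. In total, (14) is at most $(32+128)k\kappa/n\le20\kappa$. This proves (13).

*Step 5: conclusion.* Definition 1 gives $\sum_{t\in\mathcal S}\mathbb E\|\delta_t\|^2\le8k\kappa/n\le\kappa$. Also $z_t$ is independent of $\delta_t$, and $\mathbb E(1+\gamma\lambda)^{-z_t}\le e^{-2\eta|\mathcal S_t|}$ with $\eta=\lambda/128$. Cauchy–Schwarz and (13) give $\sum_te^{\eta|\mathcal S_t|}\chi_t\le5\kappa$. By (12),

$$
\Phi_k\le e^{-\eta(|\mathcal S|-1)}(\Phi_0+5\kappa).
$$

It remains to average over the indices. Each index repeats an earlier one with conditional probability at most $1/8$, and $|\mathcal S|$ is at least $k$ minus twice the number of repeats. So

$$
\mathbb Ee^{-\eta|\mathcal S|}\le e^{-\eta k}\big(1+(e^{2\eta}-1)/8\big)^k\le e^{-\eta k/2},
$$

which proves (11). ∎

## D Proofs of the Upper Bounds

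*Proof of Theorem 2.* Take $v=w^\star/\|w^\star\|$ in Appendix B. Theorem 1 gives $\rho\le b(\mu)$. Bound (3) follows from $\Sigma\preceq\lambda_{\max}(\Sigma)I$ and from Lemma 2(a) with $\theta=2\tau/n$, since $\rho\log(ed/\rho)$ is increasing on $(0,1]$.

If $\mu>1/2$, then (4) follows from (6) and $\operatorname{tr}\Sigma\le1$. Otherwise (7) gives $\log(1/b(\mu))\le4\mu\bar\tau$. We claim that

$$
\mathbb E\|u\|_\Sigma^2\lesssim\frac{\rho\log(e/\rho)}{\bar\tau}+\frac{\rho\,\ell}{n}.
$$

If $\tau/n>\min\{d,n\}$, this is Lemma 2(a) with $\theta=2$. If not, it follows from Proposition 1, Lemma 3, and the bound $2\tau\,\mathbb E\|u\|^2_{\hat\Sigma}\le\rho\log(1/\rho)$ implied by (8).

The right side is increasing in $\rho$, so we may replace $\rho$ by $b(\mu)$. This gives the first term of (4). The second is Lemma 2(b) with $f(s)=(1-\alpha s)^{2T}$ and $x=2\tau$. ∎

*Proof of Theorem 3.* We have

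$$
\psi(s)\le\min\{\tau,1/s\}\le2\int_0^\tau e^{-xs}\,dx\le\frac4{s+1/\bar\tau}+2\int_{\bar\tau}^\tau e^{-xs}\,dx .
$$

Mourtada and Rosasco (2022, Lemma 2) show that for $\|X\|\le1$ and $\lambda>0$,

$$
\mathbb E\operatorname{tr}\Sigma(\hat\Sigma+\lambda I)^{-1}\le\Big(1+\frac1{\lambda n}\Big)\operatorname{tr}\Sigma(\Sigma+\lambda I)^{-1}.
$$

So the first part contributes $O(\min\{d,\bar\tau\})$ to $V$.

The second part is present only if $\tau>n$. Let $\zeta=\min\{1,d(\mu+1/n)\}$. For $x\ge n$, Lemma 2(b) gives $\mathbb E\operatorname{tr}\Sigma e^{-x\hat\Sigma}\lesssim\zeta\,\mathbb Ee^{-xN/n}$. Here we use $\mathbb Ee^{-xN/n}\ge(1-\mu)^n\ge e^{-2n\mu}$ if $\mu\le1/2$, and $\zeta\ge1/2$ otherwise. Separating the event $N=0$,

$$
\int_n^\tau\mathbb Ee^{-xN/n}\,dx\le(\tau-n)(1-\mu)^n+ne^{-n\mu/2}.
$$

Since $\zeta ne^{-n\mu/2}\lesssim\min\{d,n\}$, (5) follows. ∎

## E Proof of Theorem 4

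The upper bound is given by Theorems 2 and 3. The terms in (2) are nonnegative, so it suffices to match each summand with a separate law. Unassigned probability is placed on $X=0$. We use the following consequence of the Paley–Zygmund and Markov inequalities:

$$
\mathbb P\big(np/2\le\mathrm{Bin}(n,p)\le16np\big)\ge1/16\qquad\text{if }np\ge1. \tag{15}
$$

**Signal and initialization.** Let $\eta=1/(4\bar\tau)$ and $1-p=(1-\mu)(1-\eta)$, so that $p\ge\mu$ and $p\asymp\mu+1/\bar\tau$. By (7) and Chebyshev's association inequality,

$$
b(p)\ge b(\mu)b(\eta)\ge b(\mu)(1-\eta\,\mathbb EJ)\ge b(\mu)/2 .
$$

Let $X=e_j$ with probability $p$ for each $j\le m=\min\{d,\lfloor1/p\rfloor\}$, and let $w^\star=Be_1$. The first two terms of (2) equal $(B^2+\nu^2m)\,p\,b(p)$. This matches all of (4) except the term $\ell/n$.

**The logarithmic term.** Let $h=\min\{\tau/n,d,n\}$. We may assume $h\ge4$ and $\mu\le\log h/(8n)$, since otherwise $\ell/n\lesssim\mu+1/n$. Put $m=\lfloor\sqrt h\rfloor$ and $p=1-(2m)^{-1/n}$. Then $m+1\le d$, $mp\le1$ and $p\ge\log h/(4n)$.

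For orthonormal $e_0,\dots,e_m$, let $\bar e=\frac1m\sum_{j\ge1}e_j$ and

$$
x_j=e_j-\bar e+e_0/m,\qquad j=1,\dots,m.
$$

These vectors lie in the unit ball. Let $X=e_0$ with probability $\mu$, and $X=x_j$ with probability $(1-\mu)p$ for each $j$. The non-zero eigenvalues of $\Sigma$ are $(1-\mu)p$ and $\mu+(1-\mu)p/m$, both at least $\mu$. Take $w^\star=Be_0$.

Condition on $e_0$ being absent from the sample, which has probability $(1-\mu)^n$. The number $Z$ of absent $x_j$ then satisfies $\mathbb EZ=1/2$ and $\mathbb EZ(Z-1)\le1/4$. So $Z=1$ with probability at least $1/4$.

Suppose only $x_j$ is absent. Within the span of $e_0,\dots,e_m$, the kernel of $\hat\Sigma$ has the orthogonal basis $\bar e$ and $y=e_0+e_j-\bar e$. The projection of $e_0$ onto the kernel is $y/\|y\|^2$, and $x_j^\top y/\|y\|^2\ge1/2$.

The Gram matrix of the other $m-1$ vectors has smallest eigenvalue $(2m-1)/m^2\ge1/m$. So $\hat\lambda^+_{\min}\ge1/(nm)\ge2/\tau$, and the rest of $R^Te_0$ has norm at most $e^{-2}$. Hence $x_j^\top R^Te_0\ge1/4$, and

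$$
\mathbb E\|R^Tw^\star\|_\Sigma^2\ge B^2(1-\mu)^{n+1}p/64\gtrsim B^2(1-\mu)^n\,\ell/n .
$$

Finally, $b(\mu)\le(1-\mu+\mu e^{-2h})^n\le(1-\mu)^n\exp(2n\mu e^{-2h})\le2(1-\mu)^n$.

**The first noise term.** Let $X=e_j$ with probability $p=\max\{\mu,1/\bar\tau\}$ for each $j\le m=\min\{d,\lfloor\bar\tau\rfloor\}$. By (15), $\mathbb E\psi(\hat\Sigma_{jj})\gtrsim1/p$. So $V\gtrsim m\gtrsim\min\{d,\bar\tau\}$.

**The second noise term.** Let $\tau>n$. For each $j\le m=\min\{d,n\}$, let $X=e_j$ with probability $p=\max\{\mu,1/(4n)\}$, and $X=\sqrt{n/\tau}\,e_j$ with probability $1/(4n)$. Coordinate $j$ receives one short vector and no long one with probability

$$
\tfrac14\big(1-p-\tfrac1{4n}\big)^{n-1}\ge(1-\mu)^n/(4e).
$$

In that case $\hat\Sigma_{jj}=1/\tau$ and $\psi(\hat\Sigma_{jj})\gtrsim\tau$. Thus $V\gtrsim mp\,\tau(1-\mu)^n$, and $mp\gtrsim\min\{1,d(\mu+1/n)\}$. ∎

## F Proof of Theorem 5

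The noiseless formula follows from (2) and (6), with equality for the coordinate design. It remains to estimate $V=\frac1d\mathbb E\operatorname{tr}\psi(\hat\Sigma)$. Below, $N\sim\mathrm{Bin}(n,1/d)$.

**Upper bound.** Since $\psi(s)\le\tau^2s$, we have $V\le\tau^2/d$. This suffices when $\tau\le\min\{d,n\}$.

If $d\le n$ and $\tau>d$, apply (6) to $\alpha\sum_{t<T}(1-\alpha s)^t\ge\psi(s)$:

$$
V\le\tau\,\mathbb P(N=0)+\mathbb E\frac{2n}{N+1}\le(\tau-n)_+(1-1/d)^n+3d .
$$

If $d>n$ and $\tau>n$, let $G=(X_i^\top X_j)_{ij}$. Then $\mathbb E\|G-I\|_F^2\le n^2/d$, so on average at most $4n^2/d$ eigenvalues of $G$ are below $1/2$. Each of these contributes at most $\tau$ to $\operatorname{tr}\psi(G/n)=\operatorname{tr}\psi(\hat\Sigma)$, and each other eigenvalue contributes at most $2n$. Hence

$$
V\le6n^2/d+4(\tau-n)n^2/d^2 .
$$

This suffices because $(1-1/d)^n\ge1/e$.

**Lower bound.** For the coordinate design, $V=\mathbb E\psi(N/n)\gtrsim\min\{d,\bar\tau^2/d\}$. This follows from (15) if $d\le n$, and from $\mathbb P(N=1)\ge n/(ed)$ if $d>n$.

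For the other term, let $\tau>n$ and $d\ge2$. Put $h=\max\{1,n/d\}$ and choose $\theta$ with $\sin^22\theta=n/(\tau h)$. Group the coordinates into $\lfloor d/2\rfloor$ planes. Draw a uniform basis vector and rotate it within its plane by $\pm\theta$, with a fair sign. An unpaired coordinate is left unchanged. This law is isotropic.

Fix a plane and condition on its second basis vector never being drawn, which has probability $(1-1/d)^n$. Let $N_\pm$ count the two rotations of the first basis vector. Each now has probability $q=1/(2d-2)$ per draw. Put $N'=N_++N_-$.

The corresponding block of $\hat\Sigma$ has trace $N'/n$ and determinant $N_+N_-\sin^2(2\theta)/n^2$. For $N'>0$, its smaller eigenvalue $s$ therefore satisfies

$$
\frac{N_+N_-}{hN'}\le\tau s\le\frac{N'}{h}.
$$

It follows that $\psi(s)\gtrsim\tau N_+N_-F(N')$, where $F(x)=1/(hx(1+x/h)^2)$ is convex and decreasing. By Jensen's inequality,

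$$
\mathbb E\,N_+N_-F(N')=n(n-1)q^2\,\mathbb EF\big(2+\mathrm{Bin}(n-2,2q)\big)\gtrsim\frac{n^2}{d^2h^2}=\min\Big\{1,\frac{n^2}{d^2}\Big\}.
$$

Summing over the planes gives $V\gtrsim\tau(1-1/d)^n\min\{1,n^2/d^2\}$. ∎
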